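# A Short Consistency Proof for the Schiøler–Kulczycki Network, with a Sharp Condition at Jumps

Claude

*Autonomous unpublished manuscript*

*Abstract*—The consistency theorem of Schiøler and Kulczycki for a network estimating conditional distribution functions is derived from two pointwise inequalities. The assumptions are convergence of the empirical distributions and weak continuity of the conditional distribution at a point in the support of the explanatory variable. The sample size tends to infinity before the bandwidth tends to zero. Convergence is proved at every continuity point, and at every jump where the conditional distribution function is continuous in the explanatory variable. At any other jump, convergence is shown to fail for some distribution of that variable.

*Index Terms*—Conditional distributions, consistency, kernel estimation, neural networks, weak convergence.

## I. INTRODUCTION

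The information that one random variable carries about another is contained in a conditional distribution. When no parametric model is available, this distribution may be estimated by weighting each observation according to how close its explanatory part lies to the point of interest. Such averages were introduced for regression in [1] and [2], and were given the form of a neural network in [3].

In [4], Schiøler and Kulczycki combine Gaussian weights with shifted sigmoids to estimate a conditional distribution function. Their Theorem 1 asserts consistency without independence, densities, or moments. The same authors treat the subject in [5] and [6], whose proofs were not available for comparison. Later work addresses other estimators under other assumptions. Rates for independent data and Lipschitz conditional distributions are obtained in [7], and copula methods for random samples from a continuous joint distribution are studied in [8].

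The purpose of this paper is to simplify the proof in [4], the only earlier proof of the theorem known to the present author. There the error is expanded into several terms, one of which is expanded again, and three parameters are tuned in succession, over 28 displayed formulas. Here the expansion is avoided by bounding the sigmoid between two step functions. The limits in the two variables then separate, and each is settled by one inequality.

The ingredients are classical. The passage to infinite sample size is the same as in [4]. The concentration of the weights is the approximate-identity argument of kernel estimation [9]. For general measures it belongs to Laplace's method [10], and a version appears in [4]. Using one majorant on the whole space is familiar from Korovkin's theorem [11], and bracketing between continuity points is standard in weak convergence [12].

Two qualifications are needed. First, the displayed formulas were missing from the copy of [4] used here, so the theorem is restated from its text. To avoid dependence on the exact shift, a whole class of activation functions is treated. Second, the wording of [4] appears to claim convergence at every jump while imposing smoothness only at continuity points. **In that form the assertion is false.** The jumps at which it holds for every distribution of the explanatory variable are determined exactly below.

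Notation is fixed in Section II, and the results are stated in Section III. An example follows in Section IV. The complete consistency proof is Appendix A, and the converse is proved in Appendix B.

## II. MATHEMATICAL PRELIMINARIES

Let $P$ be the distribution of a pair $(w,v)\in\mathbb R\times\mathbb R^d$, and let $\mu$ be the distribution of the explanatory variable $v$. A point is in the support of $\mu$ if every open ball around it has positive measure.

Fix a version $F(t\mid v)$ of the conditional distribution function. Thus $F$ is a distribution function in $t$, is measurable in $v$, and satisfies

$$\int \mathbf 1_{\{w\le t\}}\,k(v)\,dP=\int F(t\mid v)\,k(v)\,d\mu \tag{1}$$

for every $t$ and every bounded measurable $k$. Its left limit at $t$ is written $F(t-\mid v)$.

Apart from elementary integration theory, only the Helly–Bray theorem is needed [12, Section 29]: *if the distribution functions of probability measures $P_m$ on a Euclidean space converge to that of a probability measure $P$ at all its continuity points, then $\int f\,dP_m\to\int f\,dP$ for every bounded continuous $f$.*

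## III. CONSISTENCY OF THE NETWORK

### A. The Estimator

Fix $y\in\mathbb R^d$. For data $(w_i,v_i)$ and a bandwidth $h>0$, the network output is

$$\hat F_{m,h}(x\mid y)=\frac{\sum_{i=1}^m S_h(x-w_i)\,K_h(v_i)}{\sum_{i=1}^m K_h(v_i)},\qquad K_h(v)=e^{-|v-y|^2/h^2}. \tag{2}$$

Other normalizations of the Gaussian either cancel or amount to rescaling $h$. The activations $S_h:\mathbb R\to[0,1]$ may be any continuous nondecreasing functions with

$$\lim_{h\to0}S_h(t)=\mathbf 1_{\{t\ge0\}}\qquad\text{for every }t. \tag{3}$$

The principal example is a shifted sigmoid, such as

$$S_h(t)=S\!\left(\frac{t+\sqrt h}{h}\right),\qquad S(u)=\frac1{1+e^{-u}}. \tag{4}$$

The shift makes (3) hold at $t=0$.

### B. Convergence

*Theorem 1:* Let $y$ belong to the support of $\mu$, and put

$$D=\Big\{t\in\mathbb R:\ \lim_{v\to y}F(t\mid v)=F(t\mid y)\Big\}.$$

Assume the following.

- **(A)** With probability one, the empirical distribution functions of $(w_i,v_i)_{i\le m}$ converge to the distribution function of $P$ at all its continuity points.
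- **(B)** The set $D$ contains every continuity point of $F(\cdot\mid y)$.

Then, with probability one, $G_h(x)=\lim_{m\to\infty}\hat F_{m,h}(x\mid y)$ exists for all $h>0$ and all $x$, and

$$F(x-\mid y)\le\liminf_{h\to0}G_h(x)\le\limsup_{h\to0}G_h(x)\le F(x\mid y). \tag{5}$$

Moreover, for every $x\in D$, whether or not $F(\cdot\mid y)$ jumps at $x$,

$$\lim_{h\to0}\ \lim_{m\to\infty}\hat F_{m,h}(x\mid y)=F(x\mid y). \tag{6}$$

The only exceptional event is the one in (A), so it does not depend on $x$, $y$, or $h$. It makes no difference if (A) is assumed separately at each continuity point. Convergence then holds almost surely on a countable dense set of such points, and monotonicity extends it to all of them.

### C. Behavior at Jumps

If continuity in the explanatory variable is assumed at every $t$, then $D=\mathbb R$ and (6) holds everywhere, regardless of the jumps of $F(\cdot\mid y)$.

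Under (A) and (B) alone, the value at every $x$ is still recovered if a separate shift $s$ is sent to zero last. Indeed, (5) places all limit points of $G_h(x+s)$ between $F(x\mid y)$ and $F(x+s\mid y)$. Right continuity therefore gives

$$\lim_{s\downarrow0}\ \limsup_{h\to0}\big|G_h(x+s)-F(x\mid y)\big|=0\qquad\text{for every }x. \tag{7}$$

In (6), however, the set $D$ cannot be enlarged without restricting $\mu$.

*Theorem 2:* Fix activations as in Section III-A, a conditional distribution function $F$ satisfying (B) at $y$, and a point $x\notin D$. There is a probability measure $\mu$ with $y$ in its support such that (6) fails almost surely for independent data from the joint distribution determined by $\mu$ and $F$.

Such data satisfy (A) by the strong law of large numbers. Hence, under (A) and (B), the limit (6) holds for every $\mu$ having $y$ in its support if and only if $x\in D$.

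## IV. EXAMPLE

Failure at a jump can occur even for a uniformly distributed explanatory variable. Let the $v_i$ be independent and uniform on $[0,1]$, let $w_i=v_i^{1/4}$, and take

$$F(t\mid v)=\mathbf 1_{\{|v|^{1/4}\le t\}}.$$

Condition (A) holds. Condition (B) holds at every $y$, because $F(t\mid\cdot)$ is constant near $y$ whenever $t\ne|y|^{1/4}$.

Take $x=y=0$ and the activation (4). The law of large numbers and the substitution $v=hu$ give

$$G_h(0)=\frac{\int_0^{1/h}S\big(h^{-1/2}-h^{-3/4}u^{1/4}\big)\,e^{-u^2}\,du}{\int_0^{1/h}e^{-u^2}\,du}.$$

For each $u>0$ the argument of $S$ tends to $-\infty$. Dominated convergence yields $G_h(0)\to0$, whereas $F(0\mid0)=1$. Over one bandwidth the jump moves a distance of order $h^{1/4}$, which the shift $h^{1/2}$ does not cover.

## V. CONCLUSION

Consistency of the network of [4] has been reduced to one inequality for the Gaussian and one for the activation. Under (A) and (B), and for $y$ in the support of $\mu$, the iterated limit equals $F(x\mid y)$ whenever $F(x\mid\cdot)$ is continuous at $y$. This condition is automatic away from jumps. At a jump it is also necessary if the conclusion is to hold for every such $\mu$.

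## APPENDIX A
## PROOF OF THEOREM 1

For bounded measurable $f(w,v)$, define the weighted mean

$$E_h[f]=\frac{\int fK_h\,dP}{\int K_h\,d\mu}.$$

The denominator is positive since $K_h>0$. Divide both sums in (2) by $m$. On the event in (A), the Helly–Bray theorem shows that $G_h(x)$ exists and equals $E_h[S_h(x-w)]$.

*The Gaussian.* Let $t\in D$ and $\varepsilon>0$. Choose $\delta>0$ such that $|F(t\mid v)-F(t\mid y)|\le\varepsilon$ for $|v-y|<\delta$. Outside this ball $K_h\le e^{-\delta^2/h^2}$, so for all $v$,

$$|F(t\mid v)-F(t\mid y)|\,K_h(v)\le\varepsilon K_h(v)+e^{-\delta^2/h^2}. \tag{8}$$

Integration and (1) give

$$\big|E_h[\mathbf 1_{\{w\le t\}}]-F(t\mid y)\big|\le\varepsilon+\left(\int e^{(\delta^2-|v-y|^2)/h^2}\,d\mu\right)^{-1}.$$

As $h\to0$, the last integrand tends to infinity on the ball, which has positive measure. By Fatou's lemma the integral tends to infinity too. Hence

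$$E_h[\mathbf 1_{\{w\le t\}}]\to F(t\mid y)\qquad\text{for every }t\in D. \tag{9}$$

*The activation.* Let $a\le x<b$ with $a,b\in D$. Since $S_h$ is nondecreasing with values in $[0,1]$, for all $w$,

$$S_h(x-a)\,\mathbf 1_{\{w\le a\}}\le S_h(x-w)\le\mathbf 1_{\{w\le b\}}+S_h(x-b). \tag{10}$$

By (3), $S_h(x-a)\to1$ and $S_h(x-b)\to0$. Applying $E_h$ and using (9) therefore gives

$$F(a\mid y)\le\liminf_{h\to0}G_h(x)\le\limsup_{h\to0}G_h(x)\le F(b\mid y).$$

By (B), the set $D$ has countable complement and is thus dense. Letting $a\uparrow x$ and $b\downarrow x$ in $D$ proves (5). If $x\in D$, taking $a=x$ and letting $b\downarrow x$ proves (6). ∎

*Remark:* The extension to $w\in\mathbb R^n$ mentioned in [4] has the same proof. Use the activation $\prod_jS_h(x_j-w_j)$ and read inequalities between vectors coordinatewise. In (10), replace $S_h(x-a)$ by $\prod_jS_h(x_j-a_j)$ and $S_h(x-b)$ by $\max_jS_h(x_j-b_j)$. Take $a$, $b$, and the left limit in (5) along the line $x+s(1,\dots,1)$. By monotonicity, all but countably many points of this line are continuity points of $F(\cdot\mid y)$.

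## APPENDIX B
## PROOF OF THEOREM 2

For every $b>x$ in $D$, monotonicity gives $\limsup_{v\to y}F(x\mid v)\le F(b\mid y)$. Letting $b\downarrow x$ shows that this upper limit is at most $F(x\mid y)$. Since $x\notin D$, there are consequently a constant $c$ and points $u_n$, with $|u_n-y|$ strictly decreasing to zero, such that

$$F(x\mid u_n)<c<F(x\mid y)\qquad\text{for all }n.$$

Put $g_h(v)=\int S_h(x-w)\,F(dw\mid v)$. By (3) and dominated convergence, $g_h(v)\to F(x\mid v)$ for each $v$.

Masses $p_n>0$ and bandwidths $h_n$ are now chosen recursively, starting from $p_1=1$. Given $p_1,\dots,p_n$, set

$$T_n(h)=\sum_{k\le n}p_k\,K_h(u_k)\,\big(g_h(u_k)-c\big).$$

For $k<n$, the ratio $K_h(u_k)/K_h(u_n)$ tends to zero with $h$. Therefore

$$T_n(h)/K_h(u_n)\to p_n\big(F(x\mid u_n)-c\big)<0.$$

Choose $0<h_n<1/n$ with $T_n(h_n)<0$, and put $p_{n+1}=\tfrac12\min\{p_n,-T_n(h_n)\}$.

This construction gives $\sum_{k>n}p_k\le2p_{n+1}\le-T_n(h_n)$. Since $K_h(v)\,(g_h(v)-c)\le1$ for all $v$,

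$$\sum_{k\ge1}p_k\,K_{h_n}(u_k)\,\big(g_{h_n}(u_k)-c\big)\le T_n(h_n)+\sum_{k>n}p_k\le0. \tag{11}$$

Let $\mu$ assign mass $p_k/\sum_jp_j$ to $u_k$. Its support contains $y$. For independent data, Appendix A gives $G_h(x)=\int g_hK_h\,d\mu\big/\int K_h\,d\mu$ for all $h$, almost surely. By (11), $G_{h_n}(x)\le c<F(x\mid y)$ for every $n$. Since $h_n\to0$, (6) fails. ∎
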